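# A Short Proof of a Corrected Covariance Bound for the Weighted SPSA-based Consensus Algorithm

Claude

*Autonomous unpublished manuscript*

*Abstract*— **Erofeeva, Granichin, Granichina, Proskurnikov and Sergeenko stated that, for every positive step-size, the covariance matrix of the residual of their tracking algorithm is asymptotically bounded by the solution of a matrix equation. That statement is false as printed, and we give a short proof of a corrected one. The randomization is assumed to be jointly independent of the past and of the disturbances. The noise differences have bounded second moments, and the target increments have bounded fourth moments. For every step-size, a positive semidefinite solution of an explicit linear equation, if one exists, then bounds the covariance up to a geometrically decaying term. Such a solution exists for all small step-sizes. Neither solvability nor the fourth-moment condition can be omitted. For static targets, a fixed graph and noise differences of constant mean square, the result gives the exact range of admissible step-sizes and the exact limiting covariance.**

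## I. INTRODUCTION

Networks of simple agents can estimate quantities that none of them observes in full. They usually do so by alternating local corrections with averaging over neighbors [1], [2]. A typical application is the tracking of several moving targets by sensors with limited communication, where little may be known about the maneuvers or the measurement errors.

Simultaneous perturbation stochastic approximation (SPSA) [3] suits this situation. It estimates a gradient from two measurements along a random direction, and it tolerates bounded noise that need not be centered [4]. Combinations of SPSA and consensus were studied in [5]–[7], with the mean-square error as the performance index. Erofeeva *et al.* [8] introduced a diagonal weight matrix for heterogeneous targets and considered the whole covariance matrix of the residual. A companion paper [9] concerns parameter estimation with the weighted algorithm.

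Our subject is Theorem 1 of [8]. **It cannot be proved verbatim, because it is false as printed.** Section VI gives three reasons:

1. The estimates can diverge when the step-size is large.
2. The covariance can be infinite when the target increments have only second moments.
3. The printed equation has random, time-dependent coefficients, and its noise term has the wrong order in the perturbation scale.

We keep the algorithm, the random directed graph, the arbitrary positive weights, the non-centered noise and the matrix form of the conclusion. We correct the equation, require fourth moments (automatic for bounded increments), and prove that the equation is solvable for small step-sizes. Independence is understood jointly, as it is used in [8].

The only earlier argument for this tracking bound that we know is the one in [8]. It expands the outer product of the residual, conditions on three nested σ-algebras, estimates the cross terms one by one, and then invokes a theorem of Polyak [10]. We instead measure the error from the midpoint of two successive target positions. The residual becomes a sum of three *orthogonal* vectors, whose second moments are bounded separately. A one-line induction replaces Polyak's theorem, and connectivity of the graph is not needed.

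The individual tools are known. Sign symmetry of the perturbation is the basic mechanism of SPSA [3], [4], and the Laplacian is already split into its mean and fluctuation in [8]. The operator $X\mapsto\mathbb E[AXA^{\mathrm T}]$ is standard for systems with multiplicative noise [11], [12]. Inequality (1) below is familiar from ellipsoidal estimation [13]. Covariance bounds for correlated disturbances, proved by a similar induction, appear in [14].

Section II fixes notation. Sections III and IV recall the problem and the algorithm. Section V states the results, Section VI contains the examples, and Section VII concludes. The proofs are in the Appendix.

## II. PRELIMINARIES

We write $\mathbf 1_n$ for the vector of ones, $\mathbf e_l$ for a canonical basis vector, $\otimes$ for the Kronecker product, and $\mathrm{col}\{\cdot\}$ for stacking. Norms are Euclidean for vectors and spectral for matrices. Symmetric matrices are ordered as quadratic forms. In particular, $X\le \mathrm{tr}(X)I$ whenever $X\ge0$.

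For a random vector or scalar $x$, let $\langle x\rangle=\mathbb E[xx^{\mathrm T}]$. If positive weights $\lambda_j$ sum to one, then

$$\Big\langle \sum_j x_j\Big\rangle\le\sum_j\lambda_j^{-1}\langle x_j\rangle. \tag{1}$$

This is the Cauchy–Schwarz inequality for the numbers $u^{\mathrm T}x_j$, where $u$ is an arbitrary fixed vector.

A directed graph on $n$ nodes is described by a matrix $B=[b^{i,j}]$ of nonnegative weights. Its Laplacian $\mathcal L(B)=\mathrm{diag}(B\mathbf 1_n)-B$ annihilates $\mathbf 1_n$. By Gershgorin's theorem, the eigenvalues of $\mathcal L(B)$ have nonnegative real parts.

We also use Lyapunov's theorem [15, Sec. 2.2]: if all eigenvalues of a real matrix $H$ have positive real parts, then $HP+PH^{\mathrm T}=I$ for some $P>0$.

## III. MULTI-SENSOR MULTI-TARGET PROBLEM

There are $n$ sensors and $m$ targets. Target $l$ has position $\mathbf r_t^l\in\mathbb R^d$ at time $t$. Put

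$$\theta_t=\mathrm{col}\{\mathbf r_t^1,\dots,\mathbf r_t^m\},\qquad \xi_t=\theta_t-\theta_{t-1}.$$

A superscript $i$ selects the block of a sensor, and a superscript $l$ selects the block of a target.

### A. Measurements

Iteration $k$ occupies the instants $2k-1$ and $2k$. Sensor $i$ draws a target $l_k^i$ uniformly from $\{1,\dots,m\}$. At a point $\mathbf x_t^i\in\mathbb R^{md}$ of its choice, it obtains

$$y_t^i=\|\mathbf x_t^{i,l}-\mathbf r_t^{l}\|^2+v_t^i,\qquad l=l_k^i,\quad t\in\{2k-1,2k\}, \tag{2}$$

where $v_t^i$ is noise. This is model (5) of [8]. There it is derived from range measurements under an invertibility condition on the sensor geometry, which plays no further role here.

### B. Distributed Estimation

Each sensor maintains an estimate $\widehat\theta_t^i$ of $\theta_t$. It receives the estimates of its neighbors through a random graph with weight matrix $B_t$. The residual and its covariance matrix (uncentered, as in [8]) are

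$$\nu_k=\mathrm{col}\{\widehat\theta_{2k}^1,\dots,\widehat\theta_{2k}^n\}-\mathbf 1_n\otimes\theta_{2k},\qquad \Sigma_k=\langle\nu_k\rangle .$$

We take $\Sigma_0$ to be finite.

## IV. WEIGHTED SPSA-BASED CONSENSUS ALGORITHM

Fix a step-size $\alpha>0$, a perturbation scale $\beta>0$, a gain $\gamma\ge0$, and a diagonal matrix $\Psi>0$ of order $md$. Let $\Delta_k^i\in\mathbb R^d$ have independent entries equal to $\pm1/\sqrt d$ with equal probabilities, and put $z_k^i=\mathbf e_{l_k^i}\otimes\Delta_k^i$. The algorithm of [8] is

$$
\begin{aligned}
\mathbf x_{2k}^i&=\widehat\theta_{2k-2}^i+\beta z_k^i,\qquad \mathbf x_{2k-1}^i=\widehat\theta_{2k-2}^i-\beta z_k^i,\\
\widehat\theta_{2k}^i&=\widehat\theta_{2k-2}^i-\alpha\Psi\Big[z_k^i\,\frac{y_{2k}^i-y_{2k-1}^i}{2\beta}+\gamma\sum_j b_{2k-1}^{i,j}\big(\widehat\theta_{2k-2}^i-\widehat\theta_{2k-2}^j\big)\Big].
\end{aligned}\tag{3}
$$

Let $\bar\Psi=I_n\otimes\Psi$, and let $Z_k$ be the block-diagonal matrix with blocks $z_k^i(z_k^i)^{\mathrm T}$. Then $\mathbb EZ_k=I/(md)$.

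## V. MAIN RESULT

The assumptions are numbered as in [8].

*Assumption 1:* For all $t$ and $l$,

$$\mathbb E\|\xi_t^l\|^2\le\delta^2,\qquad \mathbb E\|\xi_t^l\|^4\le\kappa^4,\qquad \langle\xi_t\rangle\le Q_\delta .$$

*Assumption 2:* The differences $\tilde v_k^i=v_{2k}^i-v_{2k-1}^i$ satisfy $\mathbb E(\tilde v_k^i)^2\le c_v^2$ for some $c_v>0$.

*Assumption 3:* Let $\mathcal F_{2k-2}$ be the σ-algebra of the history up to time $2k-2$. Let $\mathcal H_k$ be generated by $\mathcal F_{2k-2}$, $\xi_{2k-1}$, $\xi_{2k}$ and $\tilde v_k^1,\dots,\tilde v_k^n$. For every $k$:

a) $\mathcal H_k$, $B_{2k-1}$, $l_k^1,\dots,l_k^n$, $\Delta_k^1,\dots,\Delta_k^n$ are mutually independent;

b) either $\xi_{2k}$ is independent of $\mathcal F_{2k-2}$, or $\|\xi_{2k}^l\|\le\delta$ almost surely for all $l$.

*Assumption 4:* The mean $\mathbb EB_t=B_{av}$ is constant. With $L=\mathcal L(B_{av})$ and $\tilde L_t=\mathcal L(B_t)-L$, we have $\mathbb E[\tilde L_t\tilde L_t^{\mathrm T}]\le Q_B$.

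Assumption 3a spells out the independence used in the conditional expectations of [8]. The fourth-moment bound is an addition. It costs nothing when $\|\xi_t^l\|\le\delta$, since Assumption 1 then holds with $\kappa=\delta$ and $Q_\delta=m\delta^2I$. Unlike [8], we do not assume strong connectivity, independence between edge weights, or a bound on $\mathbb E[\xi_t\xi_{t-1}^{\mathrm T}]$. Bounded maneuvers may also depend on the past.

*Definition* [8]. A matrix $\Sigma>0$ is an *asymptotically efficient upper bound* if $\Sigma_k\le\Sigma+E_k$ for all large $k$, where $E_k\to0$.

Define

$$A_k=I-\alpha\bar\Psi\,(2Z_k+\gamma L\otimes I_{md}),\qquad \mathcal A(X)=\mathbb E[A_kXA_k^{\mathrm T}],\qquad Q=\mathbf 1_n\mathbf 1_n^{\mathrm T}\otimes Q_\delta .$$

The expectation in $\mathcal A$ is a finite average over labels and signs, and does not depend on $k$. For free parameters $\varepsilon,\tau\in(0,1)$, put

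$$
\begin{aligned}
\mathcal T(X)&=\frac{\mathcal A(X)}{1-\varepsilon}+\alpha^2\,\mathrm{tr}(X)\Big(\gamma^2Q_B+\frac{\delta^2}{\tau md\beta^2}I_n\Big)\otimes\Psi^2,\\
W&=\frac{3\mathcal A(Q)+Q}{\varepsilon}+\frac{\alpha^2(c_v+3\kappa^2)^2}{4(1-\tau)md\beta^2}\,\bar\Psi^2 .
\end{aligned}
$$

The linear maps $\mathcal A$ and $\mathcal T$ preserve the order of symmetric matrices, and $W>0$.

**Theorem 1.** *Let Assumptions 1–4 hold, and consider the linear equation*

$$\Sigma=\mathcal T(\Sigma)+W. \tag{4}$$

*a) Let $\alpha>0$ and $\varepsilon,\tau\in(0,1)$. If (4) has a solution $\Sigma\ge0$, then it is the only symmetric solution, and it is an asymptotically efficient upper bound for algorithm (3). More precisely, there are $c\ge0$ and $q\in(0,1)$ such that*

$$\Sigma_k\le(1+cq^k)\,\Sigma\qquad\text{for all }k\ge0 .$$

*b) Fix $\tau\in(0,1)$ and let $\mu=2\min_j\Psi_{jj}/(md)$. For all sufficiently small $\alpha>0$, equation (4) with $\varepsilon=\mu\alpha$ has a solution $\Sigma\ge0$, and*

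$$\|\Sigma\|\le K\Big(\frac{\|Q_\delta\|}{\alpha^2}+\frac{\alpha(c_v+3\kappa^2)^2}{\beta^2}\Big), \tag{5}$$

*where $K$ depends only on $n,m,d,\gamma,\Psi,B_{av}$ and $\tau$.*

Equation (4) replaces equation (9) of [8]. In the following case it loses nothing.

**Proposition 1.** *In addition to Assumptions 1–4, let the targets be static, $B_t=B_{av}$, and $\mathbb E(\tilde v_k^i)^2=c_v^2$ for all $i,k$. Take $\delta=\kappa=0$, $Q_\delta=0$ and $Q_B=0$. For each $\alpha>0$, an asymptotically efficient upper bound exists if and only if (4) has a solution $\Sigma\ge0$ for some $\varepsilon,\tau$. In that case,*

$$\lim_{k\to\infty}\Sigma_k=\lim_{\varepsilon,\tau\to0}\Sigma .$$

Both statements are proved in the Appendix.

## VI. EXAMPLES

Take one target on a line and two sensors at distinct fixed points, joined by unit weights in both directions. Thus $n=2$, $m=d=1$ and $Q_B=0$. Let $\Psi=\gamma=1$. Then $A_k$ is the constant symmetric matrix $A=(1-2\alpha)I-\alpha L$, with eigenvalues $1-2\alpha$ and $1-4\alpha$.

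The recursions below are special cases of identity (6) in the Appendix. Examples 1–3 satisfy all assumptions of [8].

*Example 1 (the step-size must be restricted).* Let the target be static, the noise zero, and $\nu_0=\mathbf 1_2$. Then $\nu_k=(1-2\alpha)^k\mathbf 1_2$. For $\alpha>1$, no matrix is an asymptotically efficient upper bound. This contradicts Theorem 1 of [8] whatever its constants are.

*Example 2 (second moments do not suffice).* Let the noise and all $\xi_{2k-1}$ vanish. Let the $\xi_{2k}$ be independent and identically distributed, with finite variance and infinite fourth moment. Given $\nu_{k-1}$ and $\Delta_k^i$, the residual $\nu_k^i$ is a quadratic polynomial in $\xi_{2k}$ with leading coefficient $\pm\alpha/(2\beta)$. Hence $\mathbb E\|\nu_k\|^2=\infty$ for every $k\ge1$ and every $\alpha>0$.

*Example 3 (the coefficients must change).* Let the target be static, $\tilde v_k^i=c_v=1$, and $0<\alpha<1/2$. Then

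$$\Sigma_k=A\Sigma_{k-1}A+\frac{\alpha^2}{4\beta^2}I,\qquad \lim_{k\to\infty}\Sigma_k=\frac{\alpha^2}{4\beta^2}(I-A^2)^{-1}.$$

In this case $\beta$ enters equation (9) of [8] only through the free term $\alpha^2(16\beta\|\nu_{k-1}\|^2+\beta^{-1})I$. To make that equation deterministic, replace $\|\nu_{k-1}\|^2$ by its limiting mean. Fix any values of its auxiliary parameters for which the solution is unique. That solution is $O(\beta^{-1})$ as $\beta\to0$, whereas the true limit has order $\beta^{-2}$. So the printed bound fails for small $\beta$, even at small step-sizes.

*Example 4 (the drift term in (4) is sharp).* Let $\xi_t=\delta>0$ and let the noise vanish. Take $\kappa=\delta$, $Q_\delta=\delta^2$ and $\varepsilon=2\alpha$, and keep $\beta,\tau,c_v$ fixed. For small $\alpha$, the mean residual $\rho_k=\mathbb E[\mathbf 1_2^{\mathrm T}\nu_k]/2$ satisfies

$$\rho_k=(1-2\alpha)\Big(\rho_{k-1}-\frac{3\delta}2\Big)-\frac\delta2,\qquad \rho_k\to-\frac\delta\alpha+\frac{3\delta}2 .$$

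Theorem 1 bounds $\lim\rho_k^2$ by $s=\mathbf 1_2^{\mathrm T}\Sigma\mathbf 1_2/4$. By (4) and (5), $s=(1-2\alpha)s+2\delta^2/\alpha+O(1)$. Thus $s$ and $\lim\rho_k^2$ both equal $\delta^2/\alpha^2+O(1/\alpha)$ as $\alpha\to0$.

## VII. CONCLUSION

Under Assumptions 1–4, a covariance bound for the weighted SPSA-based consensus algorithm follows from one orthogonal decomposition and one induction. The bound holds whenever the corrected equation (4) has a positive semidefinite solution, and hence for all small step-sizes. For moving targets or random graphs, we have proved only that this solvability condition is sufficient.

## APPENDIX

### Proof of Theorem 1

**Step 1: three orthogonal terms.** Put $\bar\xi_t=\mathbf 1_n\otimes\xi_t$. The error of the current estimates relative to the midpoint $(\theta_{2k-1}+\theta_{2k})/2$ is

$$p=\nu_{k-1}-\bar\xi_{2k-1}-\tfrac12\bar\xi_{2k}.$$

For $l=l_k^i$, the vectors inside the norm in (2) are $p^{i,l}\pm(\beta\Delta_k^i-\tfrac12\xi_{2k}^l)$, with the plus sign at $t=2k$. Therefore

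$$y_{2k}^i-y_{2k-1}^i=4\beta\,(z_k^i)^{\mathrm T}p^i+\eta^{i,l_k^i},\qquad \eta^{i,l}:=\tilde v_k^i-2(\xi_{2k}^l)^{\mathrm T}p^{i,l}.$$

Substitute this into (3). Since $L$ and $\tilde L_{2k-1}$ annihilate $\mathbf 1_n$,

$$\nu_k=f-\alpha\gamma\, g-\frac{\alpha}{2\beta}\bar\Psi w, \tag{6}$$

where

$$f=A_kp-\tfrac12\bar\xi_{2k},\qquad g=(\tilde L_{2k-1}\otimes\Psi)\nu_{k-1},\qquad w=\mathrm{col}_i\{\eta^{i,l_k^i}z_k^i\}.$$

Suppose inductively that $\Sigma_{k-1}$ is finite. Step 2 shows that $f,g,w$ are then square integrable. They are orthogonal by Assumption 3a. Indeed, averaging over $B_{2k-1}$ annihilates $g$ and leaves $f,w$ unchanged. Reversing the signs of all $\Delta_k^i$ preserves the joint distribution, fixes $f$, and negates $w$. Hence

$$\Sigma_k=\langle f\rangle+\alpha^2\gamma^2\langle g\rangle+\frac{\alpha^2}{4\beta^2}\bar\Psi\langle w\rangle\bar\Psi. \tag{7}$$

**Step 2: their second moments.** Apply (1) to

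$$f=A_k\nu_{k-1}-A_k\bar\xi_{2k-1}-\tfrac12A_k\bar\xi_{2k}-\tfrac12\bar\xi_{2k}$$

with the weights $1-\varepsilon,\ \varepsilon/2,\ \varepsilon/4,\ \varepsilon/4$. Since $A_k$ is independent of $\mathcal H_k$ and $\langle\bar\xi_t\rangle\le Q$,

$$\langle f\rangle\le\frac{\mathcal A(\Sigma_{k-1})}{1-\varepsilon}+\frac{3\mathcal A(Q)+Q}{\varepsilon}.$$

Since $\tilde L_{2k-1}$ is independent of $\nu_{k-1}$ and $\Sigma_{k-1}\le\mathrm{tr}(\Sigma_{k-1})I$,

$$\langle g\rangle\le\mathrm{tr}(\Sigma_{k-1})\,Q_B\otimes\Psi^2 .$$

The variables $\eta^{i,l}$ are $\mathcal H_k$-measurable. Averaging over the independent signs and labels shows that $\langle w\rangle$ is diagonal, with $(i,l)$ block $\langle\eta^{i,l}\rangle I_d/(md)$. Write

$$\eta^{i,l}=\big[\tilde v_k^i+2(\xi_{2k}^l)^{\mathrm T}\xi_{2k-1}^l+\|\xi_{2k}^l\|^2\big]-2(\xi_{2k}^l)^{\mathrm T}\nu_{k-1}^{i,l}.$$

The bracket has $L^2$ norm at most $c_v+3\kappa^2$, by the triangle and Cauchy–Schwarz inequalities. The last term has second moment at most $4\delta^2\mathrm{tr}(\Sigma_{k-1})$, by Assumption 3b. So (1) gives

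$$\langle w\rangle\le\frac1{md}\Big[\frac{(c_v+3\kappa^2)^2}{1-\tau}+\frac{4\delta^2\,\mathrm{tr}(\Sigma_{k-1})}{\tau}\Big]I .$$

Inserting the three bounds into (7), we obtain

$$\Sigma_k\le\mathcal T(\Sigma_{k-1})+W. \tag{8}$$

**Step 3: part a).** Let $\Sigma\ge0$ solve (4). Then $\Sigma\ge W>0$, so $\mathcal T(\Sigma)=\Sigma-W\le q\Sigma$ for some $q\in(0,1)$. Choose $c\ge0$ with $\Sigma_0-\Sigma\le c\Sigma$. By (4), (8) and induction,

$$\Sigma_k-\Sigma\le\mathcal T(\Sigma_{k-1}-\Sigma)\le cq^{k-1}\mathcal T(\Sigma)\le cq^k\Sigma .$$

If $D$ is the difference of two symmetric solutions, then $D=\mathcal T(D)$ and $\pm D\le c'\Sigma$ for some $c'\ge0$. Thus $\pm D\le c'q^k\Sigma$ for all $k$, and $D=0$.

**Step 4: part b).** We have $\mathbb EA_k=I-\alpha G$, where

$$G=\Big(\frac2{md}I_n+\gamma L\Big)\otimes\Psi .$$

All eigenvalues of $G$ have real part at least $\mu$. Lyapunov's theorem for $G-\frac\mu2I$ gives $P>0$ with $GP+PG^{\mathrm T}-\mu P=I$. With $\varepsilon=\mu\alpha$, it follows that

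$$\mathcal T(P)=P-\alpha I+O(\alpha^2)\le P-\frac\alpha2I$$

for all small $\alpha<1/\mu$. Therefore $S=2\|W\|P/\alpha$ satisfies $\mathcal T(S)+W\le S$. The iterates of $X\mapsto\mathcal T(X)+W$ starting at zero increase and stay below $S$, so they converge to a solution $0\le\Sigma\le S$ of (4). Since $\mathcal A$ is bounded uniformly in $\alpha<1/\mu$, the definition of $W$ now gives (5). ∎

### Proof of Proposition 1

Sufficiency is Theorem 1a. For the converse, note that here $f=A_k\nu_{k-1}$, $g=0$ and $\eta^{i,l}=\tilde v_k^i$. Iterating (7) gives

$$\Sigma_k=\mathcal A^k(\Sigma_0)+\sum_{j<k}\mathcal A^j(W_0),\qquad W_0=\frac{\alpha^2c_v^2}{4md\beta^2}\bar\Psi^2>0 .$$

If an asymptotically efficient upper bound exists, the increasing partial sums are bounded and converge to some $S>0$. Then $\mathcal A(S)=S-W_0\le qS$ for some $q\in(0,1)$. Hence $\mathcal A^j(X)=O(q^j)$ for every symmetric $X$, and $\Sigma_k\to S$. For $\varepsilon<1-q$, the series

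$$\Sigma=\frac1{1-\tau}\sum_{j\ge0}\frac{\mathcal A^j(W_0)}{(1-\varepsilon)^j}$$

converges and solves (4). By dominated convergence, it tends to $S$ as $\varepsilon,\tau\to0$. ∎

## REFERENCES

[1] R. Olfati-Saber and R. M. Murray, "Consensus problems in networks of agents with switching topology and time-delays," *IEEE Trans. Autom. Control*, vol. 49, no. 9, pp. 1520–1533, 2004.

[2] A. Sayed, S.-Y. Tu, J. Chen, X. Zhao, and Z. Towfic, "Diffusion strategies for adaptation and learning over networks: an examination of distributed strategies and network behavior," *IEEE Signal Process. Mag.*, vol. 30, pp. 155–171, 2013.

[3] J. C. Spall, "Multivariate stochastic approximation using a simultaneous perturbation gradient approximation," *IEEE Trans. Autom. Control*, vol. 37, no. 3, pp. 332–341, 1992.

[4] O. Granichin and N. Amelina, "Simultaneous perturbation stochastic approximation for tracking under unknown but bounded disturbances," *IEEE Trans. Autom. Control*, vol. 60, no. 6, pp. 1653–1658, 2015.

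[5] O. Granichin, V. Erofeeva, Y. Ivanskiy, and Y. Jiang, "Simultaneous perturbation stochastic approximation-based consensus for tracking under unknown-but-bounded disturbances," *IEEE Trans. Autom. Control*, vol. 66, pp. 3710–3717, 2021.

[6] N. Amelina, V. Erofeeva, O. Granichin, Y. Ivanskiy, Y. Jiang, A. Proskurnikov, and A. Sergeenko, "Consensus-based distributed algorithm for multisensor-multitarget tracking under unknown-but-bounded disturbances," *IFAC-PapersOnLine*, vol. 53, no. 2, pp. 3589–3595, 2020.

[7] A. Sergeenko, O. Granichin, and A. Proskurnikov, "Advanced SPSA-based algorithm for multi-target tracking in distributed sensor networks," in *Proc. IEEE Conference on Decision and Control*, 2020.

[8] V. Erofeeva, O. Granichin, O. Granichina, A. Proskurnikov, and A. Sergeenko, "Weighted SPSA-based consensus algorithm for distributed cooperative target tracking," in *Proc. European Control Conference*, 2021, pp. 1074–1079.

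[9] A. Sergeenko, V. Erofeeva, O. Granichin, O. Granichina, and A. Proskurnikov, "Convergence analysis of weighted SPSA-based consensus algorithm in distributed parameter estimation problem," *IFAC-PapersOnLine*, vol. 54, no. 7, pp. 126–131, 2021.

[10] B. T. Polyak, "Convergence and rate of convergence of iterative stochastic algorithms. II. The linear case," *Autom. Remote Control*, vol. 38, no. 4, pp. 537–542, 1977.

[11] S. Boyd, L. El Ghaoui, E. Feron, and V. Balakrishnan, *Linear Matrix Inequalities in System and Control Theory*. SIAM, 1994.

[12] K. Moussa, D. Peaucelle, Y. Hosoe, and M. Fiacchini, "Linear stochastic systems with i.i.d. uncertainties: Exact covariance characterization, stability analysis and state-feedback design," arXiv:2608.07028, 2026.

[13] F. C. Schweppe, "Recursive state estimation: Unknown but bounded errors and system inputs," *IEEE Trans. Autom. Control*, vol. 13, no. 1, pp. 22–28, 1968.

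[14] M. Fiacchini and T. Alamo, "Probabilistic reachable and invariant sets for linear systems with correlated disturbance," arXiv:2004.06960, 2020.

[15] R. A. Horn and C. R. Johnson, *Topics in Matrix Analysis*. Cambridge University Press, 1991.
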